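# Sharp bounds for time-consistent mean-variance wealth in jump-diffusion markets with bounded Sharpe ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly the outcome of time-consistent mean-variance investment can depend on the law of the jumps. An insurer with constant risk aversion and no terminal liability follows the wealth-independent equilibrium in a jump-diffusion market whose squared instantaneous Sharpe ratio stays in a given bounded interval. The closure of the attainable pairs of expected gain and residual variance is shown to be an explicit parabolic segment. Finite families of longevity bond markets with identical drift and covariance functions come arbitrarily close to all of its points. For the interval $[0,\bar k]$ and horizon $T$, put $\kappa=\bar kT$. The equilibrium can earn less than the bank account in expectation if and only if $\kappa>4\log2$. If the bound is imposed on a pricing kernel, the threshold becomes $8\log2-2$. For unit risk aversion and $\kappa\to\infty$, the worst-case variance is asymptotic to $e^\kappa/4$, and to $\kappa^3/12$ if the minimal martingale measure is positive.

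## 1. Introduction

A life insurer invests over several decades, during which mortality may be hit by shocks. Such shocks are rare, so their distribution is hard to estimate. It is therefore important to know whether drifts and covariances alone determine, at least roughly, how an investment strategy performs.

For the mean-variance criterion, which is time-inconsistent, the usual strategy is an equilibrium between the investor's successive selves, see Basak and Chabakauri (2010) and Björk and Murgoci (2010). Czichowsky (2013) describes it in semimartingale markets through the Föllmer–Schweizer decomposition of the mean-variance tradeoff. The expected gain is then an expectation under the minimal martingale measure, which may be signed when prices jump. Hu, Jin and Zhou (2017) prove uniqueness in complete Brownian markets. For the role of signed measures in the pre-commitment problem we refer to Li, Liang and Pang (2022).

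Bosserhoff and Stadje (2019) compute the equilibrium for an insurer who trades stocks and a longevity bond in a jump-diffusion model. Their representation of the expected wealth requires a condition $C<1$ on the jumps, which makes the minimal martingale measure positive. In their simulations the equilibrium clearly beats the riskless asset, and its mean and variance barely react when jumps are altered or removed while the first two moments are held fixed. They tentatively infer that these moments suffice. Van Staden, Dang and Forsyth (2021) find a similar robustness in models with constant coefficients.

We determine how far these conclusions extend when the Sharpe ratio is random but bounded. Let its square be at most $\bar k$, put $\kappa=\bar kT$, and take unit risk aversion. The known representation shows that the expected gain lies in $[0,\kappa]$ if $C<1$. In general it bounds the modulus of the gain by $2(e^{\kappa/2}-1)$, which leaves the sign open. We are not aware of earlier sharp bounds for the gain in the signed case, or for the variance in either case.

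Our main result, Theorem 4.1, identifies the closure of the attainable pairs of expected gain and residual variance. It also gives the exact range of the gain under any bound $C\le c$ with $c\geq 1$. Sharpness holds inside the longevity model of Bosserhoff and Stadje, among markets that differ only in their jump laws. Without restrictions on the jumps, the expected gain can be negative exactly when $\kappa>4\log2$.

Secondly, the variance fails to be robust even under $C<1$. Its worst case is asymptotic to $\kappa^3/12$, while a market with the same drift and covariance functions has variance $\kappa$ (Theorem 5.2). Thirdly, expected losses do not rely on near-arbitrage. Under a good-deal bound they are possible exactly when $\kappa>8\log2-2$ (Theorem 5.3).

Our examples are designed to be extremal. Their risk premia oscillate with the level of mortality and their jump laws depend on the state. The moments we match are the instantaneous ones, as functions of time and state, and not the unconditional moments of terminal mortality. We make no claim about equilibria that react to current wealth.

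Section 2 describes the markets and Section 3 recalls the equilibrium. The main theorem is stated and proved in Section 4. Section 5 derives the explicit thresholds and growth rates, and Section 6 gives numerical values.

**Notation.** We write $x^\pm=\max\{\pm x,0\}$, and $\mathcal E$ denotes the stochastic exponential. A subscript $t$ on $\mathbb E$, $\operatorname{Var}$ or $\operatorname{Cov}$ means conditioning on $\mathcal F_t$. Relations between predictable integrands are understood almost everywhere.

## 2. Model Setup

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure with Lévy measure $\vartheta$ and compensated version $\tilde N$. We use their augmented filtration $(\mathcal F_t)$. Let $\mathcal H=\mathbb R^d\oplus L^2(\vartheta)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a predictable $\mathcal H$-valued process $\zeta=(\zeta^W,\zeta^J)$ we abbreviate
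$$\zeta_t\,dM_t:=\zeta_t^W\cdot dW_t+\int\zeta^J_t(z)\,\tilde N(dt,dz).$$

A *market* consists of a bank account with rate $r\ge0$ and finitely many assets satisfying
$$\frac{dS^i_t}{S^i_{t-}}=\big(r+\langle\sigma^i_t,\theta_t\rangle\big)\,dt+\sigma^i_t\,dM_t .$$
Here $\sigma^i$ and $\theta$ are predictable, and $\theta_t$ lies in the span of the $\sigma^i_t$. Let $\Pi_t$ be the orthogonal projection onto this span, and put
$$k_t:=\|\theta_t\|^2,\qquad C_t(z):=\theta^J_t(z).$$
Thus $k_t$ is the largest squared instantaneous Sharpe ratio of a portfolio. The function $C$ is the one that appears in Section 5 of Bosserhoff and Stadje (2019).

**Assumption 2.1.** We have $\underline k\le k_t\le\bar k$ for given constants $0\le\underline k\le\bar k<\infty$ with $\bar k>0$.

This assumption is in force throughout, and $\kappa:=\bar kT$.

**Definition 2.2.** A *pricing kernel* is a predictable process $\psi$ of bounded norm with $\Pi\psi=\theta$ and $\psi^J<1$.

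For such a kernel, $\mathcal E(-\int\psi\,dM)$ is the density process of an equivalent local martingale measure. The process $\theta$ is itself a pricing kernel exactly when $C<1$.

Our bounds hold in every market, whereas our examples come from the following class.

**Definition 2.3.** In a *longevity market*, the force of mortality $\lambda$ is a positive one-dimensional Markovian jump-diffusion, and the only risky asset is
$$Y_t=\mathbb E^{\mathbb Q}_t\Big[e^{-r(T-t)-\int_0^T\lambda_s\,ds}\Big],$$
where $\mathbb Q$ is given by a pricing kernel. The pair $(\lambda,Y)$ must solve an SDE whose coefficients are bounded and Lipschitz in the state, uniformly in time, with jump coefficients measured in $L^2(\vartheta)$.

Longevity markets are *matched* if $(\lambda,Y)$ has the same initial value in all of them, and the same drift vector and instantaneous covariance matrix (jumps included) as functions of time and state.

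This is the mortality part of the model of Bosserhoff and Stadje. Their stocks are treated in Remark 3.3.

Holding the amounts $u^i_t$ in the risky assets creates the exposure $\phi_t=e^{r(T-t)}\sum_iu^i_t\sigma^i_t$. We identify strategies with their exposures.

**Definition 2.4.** The set $\mathcal U$ of *admissible* strategies consists of all predictable $\phi$ with $\Pi\phi=\phi$ and $\mathbb E\int_0^T\|\phi_t\|^2dt<\infty$.

With initial wealth $p$, the terminal wealth is
$$P^\phi_T=pe^{rT}+\int_0^T\langle\phi_t,\theta_t\rangle\,dt+\int_0^T\phi_t\,dM_t .$$

## 3. Optimization Problem

For a risk aversion $\gamma>0$, let $J_t(\phi)=\mathbb E_t[P_T^\phi]-\frac\gamma2\operatorname{Var}_t[P^\phi_T]$.

**Definition 3.1.** A strategy $\phi\in\mathcal U$ is an *equilibrium* if, for all $t<T$, all $v\in\mathcal U$ and all sequences $h_j\downarrow0$,
$$\liminf_{j\to\infty}\frac{J_t(\phi)-J_t(\phi+v\mathbf 1_{(t,t+h_j]})}{h_j}\ge0\quad\text{a.s.}$$

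Here a deviation leaves later positions unchanged. This is the subgame perfect condition for allocation rules that do not depend on wealth, such as those in Theorem 5.1 of Bosserhoff and Stadje (2019).

Consider the backward equation
$$db_t=-\big(k_t-\langle\theta_t,\zeta_t\rangle\big)\,dt+\zeta_t\,dM_t,\qquad b_T=0.\tag{3.1}$$
Its driver is uniformly Lipschitz in $\zeta\in\mathcal H$ and bounded at $\zeta=0$. Hence it has a unique solution with $\mathbb E[\sup_tb_t^2+\int_0^T\|\zeta_t\|^2dt]<\infty$, see Barles, Buckdahn and Pardoux (1997).

The next result is essentially due to Czichowsky (2013). The Appendix proves it for Definition 3.1.

**Proposition 3.2.** *The unique equilibrium is $\phi^\star=(\theta-\Pi\zeta)/\gamma$. Its terminal wealth $P^\star_T$ satisfies*
$$\gamma\big(\mathbb E[P_T^\star]-pe^{rT}\big)=G,\qquad\gamma^2\operatorname{Var}[P^\star_T]=\mathbb E\int_0^Tk_t\,dt+R,\tag{3.2}$$
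*where*
$$G:=b_0,\qquad R:=\mathbb E\int_0^T\|\zeta_t-\Pi_t\zeta_t\|^2dt .$$

We call $G$ the *expected gain* and $R$ the *residual variance*. The other variance term in (3.2) always lies between $\underline kT$ and $\bar kT$.

Suppose that the linear PIDE of Bosserhoff and Stadje for the expected gain has a classical solution whose Itô decomposition is square integrable. Then $\gamma$ times this solution, evaluated along the state process, solves (3.1), and $\phi^\star$ is their strategy.

**Remark 3.3.** Add to a longevity market independent stocks with constant coefficients and maximal squared Sharpe ratio $k_S$. The process $\zeta$ of the longevity market is orthogonal to their volatilities, so $(b_t+k_S(T-t),\zeta_t)$ solves the new equation (3.1). Both quantities in (3.2) increase by exactly $k_ST$. Robustness with respect to the jump law of such stocks is therefore an identity. Moreover, stocks without a risk premium can be added to all our examples without effect.

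## 4. Bounds and Sharpness

Fix $c\in[1,\infty]$ and put
$$\hat c=\min\{c,2\},\qquad\rho=\frac{\hat c-1}{\hat c^2}\in\Big[0,\frac14\Big].$$
Define functions $U$, $\ell$ and $w=U-\ell$ of the remaining time by
$$U'=\bar k(1+\rho w),\qquad\ell'=\min_{k\in[\underline k,\bar k]}k(1-\rho w),\qquad U(0)=\ell(0)=0.\tag{4.1}$$
This system is Lipschitz. Since $w'\ge2\rho\bar kw$, we have $w\ge0$. Let
$$\mathcal K_c=\Big\{(g,v):\ \ell(T)\le g\le U(T),\ \ 0\le v\le\big(U(T)-g\big)\big(g-\ell(T)\big)\Big\}.$$

**Theorem 4.1.** *Consider markets satisfying Assumption 2.1.*

*(i) If $C\le c$, then $\ell(T)\le G\le U(T)$ and*
$$R\le\big(U(T)-G\big)\big(G-\ell(T)\big)+\Big(\frac14-\rho\Big)\bar k\int_0^Tw(\tau)^2\,d\tau .\tag{4.2}$$

*(ii) For every $\varepsilon>0$ there is a finite family of matched longevity markets with $C<c$ whose pairs $(G,R)$ come within $\varepsilon$ of every point of $\mathcal K_c$. One member has $G=\gamma^2\operatorname{Var}[P_T^\star]=\kappa$.*

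*Hence, under $C\le c$, the closure of the attainable values of $G$ is $[\ell(T),U(T)]$. If $c\ge2$, and in particular for unrestricted jumps, the closure of the attainable pairs $(G,R)$ is $\mathcal K_c$.*

We prepare the proof with two lemmas and a construction. The first lemma controls $b$ through
$$n_t:=\int(C_t(z)-1)^+\,\vartheta(dz),$$
the negative mass of the jump intensity $(1-C)\vartheta$ under the minimal martingale measure. Note that $n_t\le k_t/4$.

**Lemma 4.2.** *Let $U,\ell$ be any $C^1$ functions on $[0,T]$ that vanish at $0$, and put $w=U-\ell$. Suppose that*
$$k_t+n_tw(T-t)\le U'(T-t),\qquad k_t-n_tw(T-t)\ge\ell'(T-t).\tag{4.3}$$
*Then $\ell(T-t)\le b_t\le U(T-t)$ for all $t$.*

*Proof.* Fix $t$ and let $Z=\mathcal E(-\int_t^\cdot\theta\,dM)$. As $\|\theta\|$ is bounded, $\mathbb E[\sup Z^2]<\infty$. The local martingales below are therefore dominated by integrable random variables and are martingales. The product rule and (3.1) give
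$$b_t=\mathbb E_t\int_t^TZ_sk_s\,ds .$$

Since $\vartheta(C_s>1)\le\bar k$, only finitely many jumps have $C>1$. From $|1-C|=1-C+2(C-1)^+$ and the Doléans-Dade formula we obtain
$$|Z|=\mathcal E\Big(-\int_t^\cdot\theta\,dM+2\int_t^\cdot\!\!\int(C-1)^+\,dN\Big).$$
(See Černý and Ruf (2023) for identities of this kind.) Thus $|Z|$ has drift $2n|Z|$. As $Z$ is a martingale, each of $Z^+$ and $Z^-$ has drift $n|Z|$.

The process $U(T-s)Z_s^+-\ell(T-s)Z_s^-$ starts at $U(T-t)$ and ends at $0$. By (4.3), its drift is
$$(nw-U')Z^++(nw+\ell')Z^-\le-kZ^++kZ^-=-kZ .$$
Taking conditional expectations gives $b_t\le U(T-t)$. Likewise, the drift of $\ell(T-s)Z_s^+-U(T-s)Z_s^-$ is at least $-kZ$, which gives the lower bound. ∎

The second lemma is a dynamic counterpart of the variance inequality of Bhatia and Davis (2000).

**Lemma 4.3.** *Let $U,\ell$ solve (4.1). If $\ell(T-t)\le b_t\le U(T-t)$ for all $t$, then (4.2) holds.*

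*Proof.* The processes $A_t=U(T-t)-b_t$ and $B_t=b_t-\ell(T-t)$ are bounded and nonnegative, and $A+B=w$. By (3.1), the product $AB$ is a martingale plus the time integral of
$$B(k-U')+A(\ell'-k)+(A-B)\langle\theta,\Pi\zeta\rangle-\|\Pi\zeta\|^2-\|\zeta-\Pi\zeta\|^2 .$$
By (4.1), both $k-U'$ and $\ell'-k$ are at most $-\rho kw$. The first two terms therefore sum to at most $-\rho kw^2$. Completing the square bounds the next two by $k(A-B)^2/4\le kw^2/4$. Since $A_TB_T=0$, taking expectations yields
$$0\le A_0B_0+\Big(\frac14-\rho\Big)\bar k\int_0^Tw^2\,d\tau-R. \qquad ∎$$

For sharpness we use an asset of unit instantaneous variance whose Sharpe ratio depends on a regime and whose price jumps when the regime changes.

**Definition 4.4.** A *scheme* on the regimes $\{0,\dots,m-1\}$, $m\ge2$, consists of bounded Borel functions of time: Sharpe ratios $s_i\ge0$, switching rates $q_{ij}\ge0$ and jump sizes $x_{ij}$, where $j\ne i$. We require
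$$\sup_{t,i}\ \sum_jq_{ij}x_{ij}^2<1 .$$

Given a scheme, define $\beta_i$ and $\omega_i$ by
$$-\dot\beta_i=s_i^2+\sum_jq_{ij}(1-s_ix_{ij})(\beta_j-\beta_i),\qquad\beta_i(T)=0,\tag{4.4}$$
$$\omega_i=\sum_jq_{ij}(\beta_j-\beta_i)^2-\Big(\sum_jq_{ij}x_{ij}(\beta_j-\beta_i)\Big)^2.\tag{4.5}$$

In a longevity market, the single factor $\lambda$ has to carry the regime and also produce a consistent bond price. The next proposition shows that this is always possible.

**Proposition 4.5.** *Take finitely many schemes with the same functions $s_i$, and let $\varepsilon>0$ and $\alpha\in[0,1)$. There are matched longevity markets, one for each scheme, with the following properties. Each carries a Markov chain $I$ with $I_0=1$ and rates $q_{ij}$ such that*
$$k_t=s_{I_{t-}}(t)^2,\qquad C\le\sup_{t,i,j}\,(s_ix_{ij})^++\varepsilon,\qquad G=\beta_1(0),\qquad R=\mathbb E\int_0^T\omega_{I_t}(t)\,dt .$$
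*Each has a pricing kernel that satisfies, with $i=I_{t-}$,*
$$\|\psi_t\|^2\le\alpha^2\sum_jq_{ij}+\frac{\big(s_i-\alpha\sum_jq_{ij}x_{ij}\big)^2}{1-\sum_jq_{ij}x_{ij}^2}+\varepsilon .\tag{4.6}$$

*Proof.* We proceed in five steps.

**Step 1: Coordinates.** Parametrize $\lambda\in(0,1/(2T-t))$ by $y\in\mathbb R$ through
$$\lambda=\Lambda(t,y):=\frac1{2T-t+e^y}.$$
Then $\partial_t\Lambda=\Lambda^2$ and $\partial_y\Lambda=-\Sigma$, where $\Sigma(t,\lambda)=\lambda(1-(2T-t)\lambda)$. For fixed $(t,y)$, put $\pi=e^y\Lambda\in(0,1)$ and
$$g(v):=\frac{\Lambda(t,y)-\Lambda(t,y+v)}{\Sigma}=\frac{e^v-1}{1+\pi(e^v-1)}.$$
The function $g$ is increasing, vanishes at $0$, and its range contains $[-1,1]$. Moreover,
$$g'=(1-\pi g)\big(1+(1-\pi)g\big)\in\big[\tfrac12,\tfrac32\big]\quad\text{wherever }|g|\le\tfrac12 .\tag{4.7}$$

Choose $\varsigma>0$ with $\varsigma|x_{ij}|\le1/4$ in all schemes, and let $\delta>0$ be small. We call $y=\delta a$, $a\in\mathbb Z$, a *site*, and give it the regime $a\bmod m$. A move from $a$ to $a+l$ has the *size* $x(l)=g(\delta l)/\varsigma$. By (4.7), all estimates below are uniform in $t$ and $a$.

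**Step 2: Jump rates.** Consider a site with regime $i$. For each $j\ne i$, take the two consecutive sites of regime $j$ whose sizes enclose $x_{ij}$. Split the rate $q_{ij}$ between them so that the mean size is $x_{ij}$. Both sizes equal $x_{ij}+O(\delta)$, and they have modulus at most $1/(2\varsigma)$ if $\delta\le1/(6m)$. Weighted by their rates, these *switching moves* have first moment $\sum_jq_{ij}x_{ij}$ and second moment $1-\nu$, where
$$\nu=1-\sum_jq_{ij}x_{ij}^2+O(\delta^2).$$
For small $\delta$, the number $\nu$ is bounded away from zero.

Put $\mu=s_i-\sum_jq_{ij}x_{ij}$ and $x_\pm=|x(\pm m)|$. Give the *small moves* $l=m$ and $l=-m$, which preserve the regime, the respective rates
$$\frac{\nu+\mu x_-}{x_+(x_++x_-)}\qquad\text{and}\qquad\frac{\nu-\mu x_+}{x_-(x_++x_-)} .$$
They contribute the first moment $\mu$ and the second moment $\nu$, as in the Markov chain approximations of Kushner and Dupuis (2001). Since $m\delta/(2\varsigma)\le x_\pm\le3m\delta/(2\varsigma)$, these rates are positive and bounded once a small $\delta$ is fixed.

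Let $\vartheta$ be Lebesgue measure on $[-\bar z,\bar z]\setminus\{0\}$, where $\bar z$ exceeds every total rate. In a fixed order, assign to the moves disjoint intervals of marks whose lengths are their rates. Use positive marks for positive sizes and negative marks for negative sizes. Let $f(t,\delta a,z)$ be the size of the move with mark $z$, and zero for unused marks. Then
$$\int f\,d\vartheta=s_i,\qquad\int f^2\,d\vartheta=1.\tag{4.8}$$

Set $s(t,\delta a)=s_i(t)$. Between sites, interpolate $s$ and $f$ linearly in $y$, and then normalize $f$ to have norm one. By the sign convention, the norm before normalization is at least $1/\sqrt2$. Hence $s$ and the $L^2(\vartheta)$-valued function $f$ are bounded and Lipschitz in $y$, uniformly in $t$.

**Step 3: The force of mortality.** With $y$ regarded as a function of $(t,\lambda)$, let $\lambda_0=\Lambda(0,\delta)$ and
$$d\lambda_t=\lambda_t^2\,dt-\varsigma\,\Sigma(t,\lambda_{t-})\,dX_t,\qquad dX_t=s(t,y_{t-})\,dt+\int f(t,y_{t-},z)\,\tilde N(dt,dz).\tag{4.9}$$
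Since $|\partial y/\partial\lambda|=1/\Sigma$, the functions $\Sigma s$ and $\Sigma f$ are Lipschitz in $\lambda$. They vanish at both ends of $(0,1/(2T-t))$. Extend them by zero and truncate $\lambda^2$ outside this interval. The coefficients are then bounded and globally Lipschitz, so the solution is unique.

At a site, (4.8) gives $dX_t=\int f\,N(dt,dz)$. The solution is therefore $\lambda_t=\Lambda(t,\delta a_t)$, where $a_t$ performs the moves of Step 2. The total rate from any site of regime $i$ into regime $j$ is $q_{ij}$. Thus $I_t=a_t\bmod m$ is a Markov chain with these rates.

**Step 4: The bond.** The drift $\lambda^2$ permits a bond price that is linear in $\lambda$, a device known from the linearity-generating processes of Gabaix (2007). Put
$$Y_t=e^{-r(T-t)-\int_0^t\lambda_s\,ds}\big(1-(T-t)\lambda_t\big).$$
The product rule gives
$$\frac{dY_t}{Y_{t-}}=r\,dt+\frac{(T-t)\,\varsigma\,\Sigma(t,\lambda_{t-})}{1-(T-t)\lambda_{t-}}\,dX_t .\tag{4.10}$$
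We have $(T-t)\lambda_t<1/2$ and $0<Y\le1$. After a cutoff outside this range, the coefficients of $Y$ are bounded and Lipschitz as well.

The drift and covariance in (4.9) and (4.10) depend on the scheme only through $s$ and $\|f\|=1$. With common $\varsigma$ and $\delta$, the markets are therefore matched. Moreover $\theta=sf$ and $\Pi\zeta=\langle\zeta,f\rangle f$. This proves the claims on $k$ and, for small $\delta$, on $C$.

Let $\psi=\alpha$ on the marks of switching moves. On the marks of small moves, let
$$\psi=\nu^{-1}\Big(s_i-\alpha\sum_jq_{ij}x_{ij}\Big)f,$$
which is $O(\delta)$, and let $\psi=0$ elsewhere. Then $\langle\psi,f\rangle=s_i$. For small $\delta$, the process $\psi$ is thus a pricing kernel satisfying (4.6). Under the associated measure $\mathbb Q$, the process $e^{-rt}Y_t$ is a bounded martingale. Since $Y_T=\exp(-\int_0^T\lambda_s\,ds)$, the pricing formula of Definition 2.3 holds.

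**Step 5: The equilibrium.** Put $b_t=\beta_{I_t}(t)$. When $I_{t-}=i$, let $\zeta_t=\beta_j-\beta_i$ on the marks leading to regime $j\ne i$, and let $\zeta_t=0$ elsewhere. Then
$$\langle\zeta,f\rangle=\sum_jq_{ij}x_{ij}(\beta_j-\beta_i).$$
Hence (4.4) says that $(b,\zeta)$ solves (3.1). Finally, $\|\zeta-\Pi\zeta\|^2=\|\zeta\|^2-\langle\zeta,f\rangle^2=\omega_i$. ∎

*Proof of Theorem 4.1.*

**Step 1: The bounds.** The function $(x-1)/x^2$ increases on $[1,2]$ and decreases afterwards. Thus $(x-1)^+\le\rho x^2$ for $x\le c$, and so $n_t\le\rho k_t$. Since $w\ge0$, the solution of (4.1) satisfies (4.3). Lemmas 4.2 and 4.3 prove (i).

**Step 2: Two extremal regimes.** Take $m=2$ and
$$s_1^2=\bar k,\qquad s_0(t)^2=\begin{cases}\underline k,&\rho w(T-t)<1,\\ \bar k,&\rho w(T-t)\ge1.\end{cases}\tag{4.11}$$
Then $s_0^2$ attains the minimum in (4.1). Let $\eta\in(0,1)$ and $h=\eta T$. On $[h,T]$, put
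$$q_{i,1-i}=\frac{s_i^2}{\hat c^2},\qquad x_{i,1-i}=\frac{(1-\eta)\hat c}{s_i},$$
with $x_{i,1-i}=0$ when $s_i=0$. We have $q_{i,1-i}\,x_{i,1-i}^2=(1-\eta)^2$ whenever $s_i>0$, and always
$$q_{i,1-i}(1-s_ix_{i,1-i})=s_i^2\big(\eta/\hat c-\rho\big).$$
For $\eta=0$, the linear system (4.4) is solved by $\beta_1=U(T-t)$ and $\beta_0=\ell(T-t)$. By Gronwall's inequality, these identities hold up to $O(\eta)$, uniformly on $[h,T]$. Formula (4.5) gives $\omega_i=O(\eta)$ there.

**Step 3: Mixing the regimes.** Fix $\Gamma>0$ and $\varrho\in[0,1)$. On $[0,h)$, put
$$q_{01}=x_{01}=0,\qquad q_{10}=\Gamma/h,\qquad x_{10}=\varrho\sqrt{h/\Gamma}.$$
This completes a scheme. Since $s_1x_{10}=O(\sqrt h)$ on $[0,h)$, we have $\sup s_ix_{ij}<c$ for small $\eta$.

Let $D=\beta_1-\beta_0$. On $[0,h)$, equation (4.4) reads
$$-\dot\beta_0=s_0^2,\qquad-\dot D=s_1^2-s_0^2-\frac\Gamma h(1-s_1x_{10})D .$$
As $\eta\to0$, we therefore have, uniformly on this interval,
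$$\beta_0(t)=\ell(T)+o(1),\qquad D(t)=w(T)e^{-\Gamma(1-t/h)}+o(1).$$
On the same interval, $\mathbb P(I_t=1)=e^{-\Gamma t/h}$, $\omega_0=0$ and $\omega_1=(1-\varrho^2)\Gamma D^2/h$. With $u=e^{-\Gamma}$, it follows that
$$\beta_1(0)\to\ell(T)+u\,w(T),$$
$$\mathbb E\int_0^T\omega_{I_t}\,dt\to(1-\varrho^2)\,w(T)^2\int_0^1\Gamma e^{-\Gamma v}e^{-2\Gamma(1-v)}dv=(1-\varrho^2)\,u(1-u)\,w(T)^2 .$$

**Step 4: Conclusion.** As $u$ ranges over $(0,1)$ and $\varrho$ over $[0,1)$, these limits are dense in the compact set $\mathcal K_c$. Finitely many schemes therefore come within $\varepsilon$ of all its points. Add the scheme with $q=0$ and $x=0$. It stays in regime $1$ and has $k=\bar k$, $G=\kappa$ and $R=0$. All these schemes share the functions (4.11), so Proposition 4.5 proves (ii). ∎

## 5. Explicit thresholds and growth rates

If $\underline k=\bar k$, then $w=0$ and $\mathcal K_c$ is the single point $(\kappa,0)$. The jump law then has no effect on the mean or the variance.

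Suppose instead that $\underline k<\bar k$ and $c>1$. Since $w'\ge\bar k-\underline k$, the width $w$ reaches $1/\rho$ in finite time. From then on,
$$w'=2\rho\bar kw,\qquad(U+\ell)'=2\bar k .\tag{5.1}$$
Hence $\ell(T)\to-\infty$ exponentially fast. An arbitrarily narrow band for the Sharpe ratio, combined with an arbitrarily small relaxation of $C\le1$, thus allows large expected losses over long horizons.

For the rest of the paper we take $\underline k=0$.

**Corollary 5.1.** *Let $c\in(1,\infty]$. A market with $k\le\bar k$, $C\le c$ and $\mathbb E[P_T^\star]<pe^{rT}$ exists if and only if $\kappa>(\log2)/\rho$. In that case it can be chosen as a longevity market.*

*For unrestricted jumps the threshold is $4\log2$, and*
$$[\ell(T),U(T)]=\begin{cases}\big[0,\ 4(e^{\kappa/4}-1)\big],&\kappa\le4\log2,\\[2pt] \kappa+2-4\log2+\big[-\tfrac12e^{\kappa/2},\ \tfrac12e^{\kappa/2}\big],&\kappa\ge4\log2 .\end{cases}$$
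*In the second case, the supremum of the variance over all markets with $k\le\bar k$, or over all such longevity markets, satisfies*
$$\tfrac14e^\kappa+\kappa-4\log2\ \le\ \sup\gamma^2\operatorname{Var}[P_T^\star]\ \le\ \tfrac14e^\kappa+\kappa .$$

*Proof.* While $\rho w\le1$, we have $\ell=0$ and $U(\tau)=(e^{\rho\bar k\tau}-1)/\rho$. This phase ends at $\bar k\tau=(\log2)/\rho$. Afterwards $\ell'<0$, and (5.1) gives
$$w(\tau)=\frac{e^{2\rho\bar k\tau}}{4\rho},\qquad\frac{U(\tau)+\ell(\tau)}2=\bar k\tau+\frac{1-2\log2}{2\rho}.$$
Theorem 4.1 now yields the statements on the mean.

For $\rho=1/4$ and $\kappa\ge4\log2$, the largest residual variance in $\mathcal K_c$ is $w(T)^2/4=e^\kappa/4$. By (4.11), the approximating markets have $k_t=\bar k$ whenever $\bar k(T-t)\ge4\log2$. The variance bounds follow from (3.2). ∎

Under the condition $C<1$ of Bosserhoff and Stadje, the expected gain stays in $[0,\kappa]$. The variance, however, remains sensitive to the jump law.

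**Theorem 5.2.** *Every market with $k\le\bar k$ and $C\le1$ satisfies*
$$\gamma^2\operatorname{Var}[P_T^\star]\le\frac{\kappa^3}{12}+\frac{\kappa^2}4+\kappa .$$
*Conversely, there are pairs of matched longevity markets with $k\le\bar k$ and $C<1$ such that $\gamma^2\operatorname{Var}[P_T^\star]=\kappa$ in the first market, while in the second*
$$\gamma^2\operatorname{Var}[P_T^\star]\ge\frac{\kappa^3}{12}-O(\kappa^{8/3})\qquad\text{as }\kappa\to\infty .$$

*Proof.* For $c=1$ we have $\rho=0$ and $w(\tau)=\bar k\tau$. The upper bound follows from (3.2) and (4.2).

For the lower bound, rescale time so that $\bar k=1$ and $T=\kappa>1$. Put $\eta=\kappa^{-4/3}$. Take three regimes with $s_0=0$ and $s_1=s_2=1$, and let
$$q_{12}=q_{21}=\tfrac12,\qquad x_{12}=x_{21}=1,\qquad q_{20}=\eta,\qquad x_{20}=-\frac1{2\sqrt\eta}.$$
All other entries are zero. This is a scheme, because $\sum_jq_{ij}x_{ij}^2\le3/4$. Equation (4.4) gives
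$$\beta_0=0,\qquad\beta_1=T-t,\qquad-\dot\beta_2=1-\big(\eta+\tfrac12\sqrt\eta\big)\beta_2 .$$
Hence $v:=\sqrt\eta\,\beta_2\in[0,2]$. With $D=\beta_1-\beta_2$, formula (4.5) becomes
$$\omega_1=\frac{D^2}4,\qquad\omega_2=\frac{D^2}2+v^2-\frac{(D+v)^2}4=\frac{(D-v)^2}4+\frac{v^2}2 .$$
Both are at least $\frac14\big((T-t-2\eta^{-1/2}-2)^+\big)^2$. Regime $0$ is reached with probability at most $\eta\kappa$. Therefore
$$\mathbb E\int_0^T\omega_{I_t}\,dt\ge\frac{1-\kappa^{-1/3}}{12}\Big(\big(\kappa-2\kappa^{2/3}-2\big)^+\Big)^3 .$$

The left side depends continuously on $x_{12}=x_{21}$. We lower this common value slightly below $1$, losing at most $1$ in the estimate. Then $\sup s_ix_{ij}<1$. It remains to apply Proposition 4.5 to this scheme and to the scheme with $q=0$ and $x=0$. ∎

A bound on the Sharpe ratio does not exclude markets close to arbitrage. Indeed, Step 2 in the proof of Theorem 4.1 uses an asset whose risk consists almost entirely of upward jumps. A stronger requirement is a good-deal bound on the pricing kernel, as in Cochrane and Saá-Requejo (2000) and Björk and Slinko (2006). It postpones expected losses but does not prevent them.

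Define $\hat U$, $\hat\ell$ and $\hat w=\hat U-\hat\ell$ by $\hat U(0)=\hat\ell(0)=0$ and
$$\hat U'=\bar k\,\frac{(\hat w+4)^2}{8(\hat w+2)},\qquad\hat\ell'=\begin{cases}0,&\hat w\le4,\\ -\bar k\,\dfrac{(\hat w-4)^2}{8(\hat w-2)},&\hat w>4 .\end{cases}\tag{5.2}$$
The right sides are Lipschitz on $\hat w\ge0$, and $\hat w$ is increasing.

**Theorem 5.3.** *Among markets that have a pricing kernel with $\|\psi\|^2\le\bar k$, the infimum of $G$ is $\hat\ell(T)$ and the supremum is $\hat U(T)$. The same holds among such longevity markets. In particular, $\mathbb E[P_T^\star]<pe^{rT}$ is possible if and only if $\kappa>8\log2-2$.*

*Proof.*

**Step 1: A pointwise inequality.** Fix a time and a sample point. The vector $\xi=\theta-\psi$ is orthogonal to $\theta$, and $\|\xi\|^2\le\bar k-k$. Write $k=\bar k(1-u^2)$ with $u\in[0,1]$. We claim that
$$n\le\tfrac12\bar k\,u(1-u).\tag{5.3}$$

We may assume $n>0$. Let $E=\{C>1\}$ and $a=\vartheta(E)<\infty$. Then $\langle\mathbf 1_E,\theta\rangle=a+n$, and $\langle\mathbf 1_E,\xi\rangle\ge n$ because $\psi^J<1$. In particular, $\theta$ and $\xi$ are nonzero. Bessel's inequality gives
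$$a\ge\frac{(a+n)^2}k+\frac{n^2}{\bar k-k}.$$
Consequently,
$$n+\frac{n^2}{\bar ku^2}\le(a+n)-\frac{(a+n)^2}k\le\frac k4 .$$
The left side increases with $n$ and equals $k/4$ at $n=\bar ku(1-u)/2$. This proves (5.3).

**Step 2: The bounds.** Optimizing two quadratics shows that (5.2) is the system
$$\hat U'=\bar k\max_{u\in[0,1]}\Big(1-u^2+\frac{\hat w\,u(1-u)}2\Big),\qquad\hat\ell'=\bar k\min_{u\in[0,1]}\Big(1-u^2-\frac{\hat w\,u(1-u)}2\Big).$$
The maximum is attained at $u_1=\hat w/(2\hat w+4)$. The minimum is attained at $u_0=1$ if $\hat w\le4$, and at $u_0=\hat w/(2\hat w-4)$ otherwise. By (5.3), Lemma 4.2 applies and gives $\hat\ell(T)\le G\le\hat U(T)$.

**Step 3: Sharpness.** For $\eta\in(0,1)$, put $k_\eta=(1-\eta)\bar k$ and $v_i(t)=\min\{u_i(T-t),1-\eta\}$. For $i\in\{0,1\}$ and $j=1-i$, let
$$s_i^2=k_\eta(1-v_i^2),\qquad q_{ij}=\tfrac12k_\eta(1-v_i),\qquad x_{ij}=\frac{1+v_i}{s_i}.$$
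These functions are bounded, and
$$q_{ij}x_{ij}^2=\frac{1+v_i}2\le1-\frac\eta2,\qquad q_{ij}x_{ij}=\frac{s_i}2,\qquad q_{ij}(1-s_ix_{ij})=-\tfrac12k_\eta v_i(1-v_i).$$
Hence they form a scheme. At $\alpha=1$ and $\varepsilon=0$, the right side of (4.6) equals
$$\tfrac12k_\eta(1-v_i)+\tfrac12k_\eta(1+v_i)=k_\eta<\bar k .$$
For $\alpha$ close to $1$ and small $\varepsilon$, Proposition 4.5 therefore yields a longevity market with $\|\psi\|^2\le\bar k$.

As $\eta\to0$, the coefficients of (4.4) converge uniformly. By Step 2, the limiting system is solved by $\beta_1=\hat U(T-t)$ and $\beta_0=\hat\ell(T-t)$. Thus $G\to\hat U(T)$. Exchanging the labels of the regimes gives $G\to\hat\ell(T)$.

**Step 4: The threshold.** We have $\hat\ell(T)<0$ exactly when $\hat w(T)>4$. Up to that level $\hat w=\hat U$, so the condition is
$$\kappa>\int_0^4\frac{8(v+2)}{(v+4)^2}\,dv=8\log2-2. \qquad ∎$$

## 6. Numerical illustration

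Table 1 evaluates Corollary 5.1 for unrestricted jumps. A market with constant squared Sharpe ratio $\bar k$ has $G=\kappa$ and $R=0$.

| $\kappa$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| $\inf G$ | 0 | 0 | −0.47 | −4.82 | −20.07 |
| $\sup G$ | 1.14 | 2.59 | 6.92 | 15.27 | 34.53 |
| $\sup R$ | 0.32 | 1.68 | 13.65 | 100.86 | 745.24 |

*Table 1. Sharp bounds under $0\le k\le\bar k$.*

If Sharpe ratios are at most $0.4$, expected losses relative to the bank account become possible once the horizon exceeds about $17.3$ years. Under the corresponding good-deal bound, the critical horizon is about $22.2$ years. Both are ordinary terms for life insurance contracts.

The jump Cox–Ingersoll–Ross example of Bosserhoff and Stadje has an unbounded Sharpe ratio, so our theorems do not cover it. The squared norm of its mortality pricing kernel is $0.04\lambda_t+0.02$, which accumulates to about $0.24$ on average over ten years. This is far below both thresholds. It suggests, but does not prove, why their simulations show so little effect.

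## Appendix

*Proof of Proposition 3.2.* Let $\phi\in\mathcal U$. By martingale representation,
$$\gamma P^\phi_T=\gamma\mathbb E[P_T^\phi]+\int_0^T\chi\,dM$$
for a square-integrable $\chi$. We first show that $\phi$ is an equilibrium if and only if $\Pi\chi=\theta$.

Let $v\in\mathcal U$ vanish outside $(t,t+h]$, and write $|v|_h^2=\mathbb E_t\int_t^{t+h}\|v_s\|^2ds$, and similarly for $\chi$. The random variable $A=\int_t^{t+h}\langle v,\theta\rangle\,ds$ is $\mathcal F_{t+h}$-measurable and satisfies $\mathbb E_t[A^2]\le\bar kh|v|_h^2$. Expanding the variance gives
$$\gamma\big(J_t(\phi+v/\gamma)-J_t(\phi)\big)=\mathbb E_t\int_t^{t+h}\langle v,\theta-\Pi\chi\rangle\,ds-\tfrac12|v|_h^2-\epsilon_h,\tag{A.1}$$
where
$$\epsilon_h=\operatorname{Cov}_t\Big(\int_t^{t+h}(\chi+v)\,dM,\ A\Big)+\tfrac12\operatorname{Var}_t[A].$$
By the Cauchy–Schwarz inequality,
$$|\epsilon_h|\le\sqrt{\bar kh}\,|v|_h\big(|\chi|_h+|v|_h\big)+\tfrac12\bar kh|v|_h^2 .$$

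Suppose that $\Pi\chi=\theta$. For small $h$, the expression (A.1) is at most
$$-\tfrac14|v|_h^2+\sqrt{\bar kh}\,|v|_h|\chi|_h\le\bar kh|\chi|_h^2 .$$
This is $o(h)$ almost surely along every sequence $h\downarrow0$, so $\phi$ is an equilibrium. The bound does not depend on $v$. It therefore also covers admissible deviations that are localized to balls in the state space, as in Bosserhoff and Stadje (2019).

Conversely, let $\phi$ be an equilibrium and take $v=(\theta-\Pi\chi)\mathbf 1_{(t,t+h]}$. As in Hu, Jin and Zhou (2017), we differentiate in time. For almost every $t$, Lebesgue's differentiation theorem for $L^1(\mathbb P)$-valued functions gives
$$h^{-1}|v|_h^2\to\|\theta_t-\Pi_t\chi_t\|^2,\qquad h^{-1}|\chi|_h^2\to\|\chi_t\|^2\qquad\text{in }L^1(\mathbb P).$$
Thus (A.1), divided by $h$, tends to $\frac12\|\theta_t-\Pi_t\chi_t\|^2$ in $L^1$, and almost surely along a subsequence. Definition 3.1 forces this limit to vanish.

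Finally, for any $\phi\in\mathcal U$, put
$$b_t=\gamma\,\mathbb E_t\int_t^T\langle\phi,\theta\rangle\,ds,\qquad\zeta=\chi-\gamma\phi .$$
This is the unique square-integrable pair with $db=-\gamma\langle\phi,\theta\rangle\,dt+\zeta\,dM$ and $b_T=0$. The condition $\Pi\chi=\theta$ is equivalent to $\gamma\phi=\theta-\Pi\zeta$. If it holds, then $(b,\zeta)$ solves (3.1), which proves uniqueness. If instead $(b,\zeta)$ solves (3.1), it is the pair associated with $\phi^\star=(\theta-\Pi\zeta)/\gamma$, which proves existence. For this strategy $\chi=\theta+(\zeta-\Pi\zeta)$ is an orthogonal sum, and (3.2) follows. ∎

## References

Barles, G., Buckdahn, R. and Pardoux, E. (1997). Backward stochastic differential equations and integral-partial differential equations. *Stochastics and Stochastics Reports*, 60:57–83.

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. *Review of Financial Studies*, 23:2970–3016.

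Bhatia, R. and Davis, C. (2000). A better bound on the variance. *American Mathematical Monthly*, 107:353–357.

Björk, T. and Murgoci, A. (2010). A general theory of Markovian time inconsistent stochastic control problems. Working paper.

Björk, T. and Slinko, I. (2006). Towards a general theory of good-deal bounds. *Review of Finance*, 10:221–260.

Bosserhoff, F. and Stadje, M. (2019). Mean-variance hedging of unit linked life insurance contracts in a jump-diffusion model. arXiv:1908.05534.

Černý, A. and Ruf, J. (2023). Simplified calculus for semimartingales: Multiplicative compensators and changes of measure. *Stochastic Processes and their Applications*, 161:572–602.

Cochrane, J. H. and Saá-Requejo, J. (2000). Beyond arbitrage: Good-deal asset price bounds in incomplete markets. *Journal of Political Economy*, 108:79–119.

Czichowsky, C. (2013). Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance and Stochastics*, 17:227–271.

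Gabaix, X. (2007). Linearity-generating processes: A modelling tool yielding closed forms for asset prices. NBER Working Paper 13430.

Hu, Y., Jin, H. and Zhou, X. Y. (2017). Time-inconsistent stochastic linear-quadratic control: Characterization and uniqueness of equilibrium. *SIAM Journal on Control and Optimization*, 55:1261–1279.

Kushner, H. J. and Dupuis, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time*. Second edition, Springer.

Li, Y., Liang, Z. and Pang, S. (2022). Continuous-time monotone mean-variance portfolio selection in jump-diffusion model. arXiv:2211.12168.

van Staden, P. M., Dang, D.-M. and Forsyth, P. A. (2021). The surprising robustness of dynamic mean-variance portfolio optimization to model misspecification errors. *European Journal of Operational Research*, 289:774–792.
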